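# The Need for Randomness in Finding Influential Nodes: Query Lower Bounds for Decreasing Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decreasing cascade model of Kempe, Kleinberg and Tardos, a greedy algorithm finds $k$ nodes whose influence is at least $1-1/e-\varepsilon$ times the optimum. It relies on random simulations, and so has a small chance of failing. We ask whether the randomness, or at least the chance of failure, can be removed.

We show that neither can be removed when the success probabilities are accessed by queries. On $n$-node networks, every deterministic algorithm making $Q$ queries loses a factor $\Omega\big(n/(k\log^{5/2}Q\,\log^2 n)\big)$ in the worst case, and so does every zero-error randomized algorithm. For polynomial $Q$, this is within a polylogarithmic factor of the guarantee of $k$ arbitrary nodes. When the probabilities are given by circuits, a deterministic polynomial-time $(1-1/e-\varepsilon)$-approximation exists if and only if promise-BPP equals promise-P. In contrast, for models defined by random triggering sets, polynomially many deterministic queries suffice if computation is unrestricted.

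## 1 Introduction

Imagine an analyst who must choose $k$ people to receive a new product, in the hope that they will recommend it to others. She knows the social network, and she can look up how likely any individual is to respond to any sequence of recommendations. She can compare candidate sets by tossing coins to simulate the resulting cascades. But this leaves a small chance that her choice is poor. How much more must she look up in order to be certain?

Kempe, Kleinberg and Tardos [1, 2] showed that simulation and greedy selection together give a $(1-1/e-\varepsilon)$-approximation with high probability. Their most general setting is the *decreasing cascade model* [2], in which failed recommendations can make an individual less receptive. Mossel and Roch [3] extended the guarantee to all submodular threshold models. There are now nearly linear-time algorithms for independent cascades [4, 5], and much better sampling bounds for general models [6, 7]. All of these algorithms are randomized. Exact evaluation of influence, left open in [2], is #P-hard [8], but this does not exclude deterministic approximation.

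Experience with submodular functions gives reason to expect a deterministic algorithm. Buchbinder and Feldman [9, 10] removed the randomness from the optimal guarantees for several submodular maximization problems. Closest to our question, Adamczyk, Ueltzen and Vondrák [11] showed that sampling itself can sometimes be avoided. For fixed $\varepsilon$, a single polynomial-size family of sets determines the mean of every non-negative submodular function to within a factor $1-\varepsilon$.

In this paper, we show that for decreasing cascades almost nothing of the randomized guarantee survives. With polynomially many queries, a deterministic algorithm beats the trivial factor $n/k$ by at most a polylogarithmic factor. To our knowledge, no separation between deterministic and randomized approximation was previously known for this problem. The situation resembles that of volume computation, where random sampling [12] achieves what is impossible for efficient deterministic oracle algorithms [13].

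### 1.1 Cascades and Queries

An instance consists of a directed graph on a set $V$ of $n$ nodes, together with *success probabilities* $p_v(u,S)$. A targeted set $A$ is active at time 1. Each newly active node $u$ makes one attempt on each inactive out-neighbor $v$. If the nodes of $S$ have already failed on $v$, the attempt succeeds with probability $p_v(u,S)$, in which case $v$ is active from the next step on.

The instance is *order-independent* if the probability $f_v(S)$ that some attempt from $S$ succeeds does not depend on the order of the attempts. It is a *decreasing cascade* if, in addition, $p_v(u,S)\ge p_v(u,T)$ whenever $S\subseteq T$. If $p_v(u,S)$ does not depend on $S$, we call $v$ *ordinary*, and speak of the probability of the arc $(u,v)$.

We write $\sigma(A)$ for the expected number of nodes that eventually become active, and $A^*$ for a $k$-set maximizing $\sigma$. A $k$-set $A$ *loses a factor* $\rho$ if $\sigma(A^*)\ge\rho\,\sigma(A)$. Since $k\le\sigma(A)\le n$, no set loses more than $n/k$.

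We use two results of [2]. First, $\sigma$ is monotone and submodular in every decreasing cascade. Second, every order-independent cascade is distributed like the following *threshold process*. Each $v$ draws an independent uniform $\theta_v\in(0,1]$, and becomes active at time $t+1$ if the set $S$ active at time $t$ satisfies $f_v(S)\ge\theta_v$.

The table of a node can be exponentially large. We therefore give the algorithm the graph, and let it make adaptive *queries*, each returning one exact value $p_v(u,S)$ or $f_v(S)$. This is all the access that simulation needs. Except in Section 5, we count only queries. We write $\log$ for the logarithm to base 2.

## 2 A Lower Bound for Deterministic Algorithms

For $n,Q\ge2$ and $1\le k\le n$, let

$$\rho(n,k,Q)=\frac{c\,n}{k\,(\log Q)^{5/2}(\log n)^2},$$

where $c>0$ is a sufficiently small absolute constant. Our main result is the following.

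**Theorem 1.** *For every deterministic algorithm that selects $k$ of $n$ nodes using at most $Q$ queries, there is a decreasing cascade on an acyclic graph on which its output loses a factor $\rho(n,k,Q)$.*

With polynomially many queries, the best deterministic guarantee thus lies between $\Omega(n/(k\log^{9/2}n))$ and $n/k$. Any constant guarantee requires $\exp\big(\Omega((n/(k\log^2n))^{2/5})\big)$ queries.

The difficulty lies entirely in evaluating $\sigma$. Suppose that the greedy algorithm is given estimates of $\sigma$ with additive error $\varepsilon/2$. Each node it picks then has marginal gain within $\varepsilon$ of the best. As in [14], each step reduces the gap $\Delta=\sigma(A^*)-\sigma(A)$ to at most $(1-1/k)\Delta+\varepsilon$. The final set therefore satisfies

$$\sigma(A)\ \ge\ (1-1/e)\,\sigma(A^*)-k\varepsilon\ \ge\ (1-1/e-\varepsilon)\,\sigma(A^*).\tag{1}$$

Polynomially many simulations provide such estimates with high probability.

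We derive Theorem 1 from a statement that does not mention algorithms: on one fixed instance, no short list of values certifies that any set is even roughly optimal.

**Theorem 2.** *For all $n,k,Q$ as above, there is a decreasing cascade $I$ on an acyclic $n$-node graph with the following property. For every list of at most $Q$ queries and every $k$-set $A$, some decreasing cascade $I'$ on the same graph answers these queries as $I$ does, and $A$ loses a factor $\rho(n,k,Q)$ in $I'$.*

To obtain Theorem 1, run the algorithm on $I$ and apply Theorem 2 to its queries and its output. The algorithm behaves identically on $I'$. The same construction gives three further consequences.

**Corollary 1.** *The following hold for $n$-node decreasing cascades.*

1. *If a randomized algorithm has probability zero of losing a factor $\rho(n,k,Q)$ on every instance, then on some instance it makes more than $Q$ queries with probability one.*
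2. *For every deterministic algorithm that estimates the influence of a given node with $Q$ queries, there are two inputs on which it gives the same estimate, while the true values differ by a factor of at least $\rho(n,1,Q)$.*
3. *If an algorithm selects one node using $Q$ queries and $b$ random bits, then on some instance it loses a factor $\rho(n,1,2^bQ)$ with probability at least $1/2$.*

*Remark.* The proof hides a small change in a node's rule and then amplifies it. Hiding a function behind one that depends only on cardinality is a familiar device (see, e.g., [15]). The closest precedent for our first step is [11, Theorem 1.3], which shows that polynomially many *random* sets misrepresent the mean of some submodular function. We need a monotone function that agrees exactly with a fixed one on an *arbitrary* family of exponential size. The resulting gap tends to zero, as it must by the positive result of [11].

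Amplifying a small gap with a network of unreliable relays is an idea of Moore and Shannon [16]. Amplification has also been used to prove hardness for non-submodular influence [17]. Here it takes place inside a submodular model.

Section 3 constructs the hidden change, and Section 4 proves Theorem 2 and Corollary 1. Section 5 treats explicitly described instances. Section 6 shows that the lower bound disappears for triggering models.

## 3 Hazard Functions and Relays

It is convenient to describe a node's rule by its *hazard* $h=-\ln(1-f_v)$. Let $U=\{1,\dots,d\}$ index the in-neighbors of the node. We call $h:2^U\to\mathbb R$ *admissible* if it is monotone and submodular and $h(\emptyset)=0$. We write $S+u$ for $S\cup\{u\}$.

**Lemma 1.** *If $h$ is admissible, then the probabilities $p(u,S)=1-e^{-(h(S+u)-h(S))}$ are order-independent and non-increasing in $S$. The corresponding activation function is $f=1-e^{-h}$.*

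*Proof.* Monotonicity gives $p(u,S)\in[0,1]$, and submodularity makes $p(u,S)$ non-increasing in $S$. In any order, the product of the failure probabilities of the nodes in $S$ telescopes to $e^{-h(S)}$. ∎

A *relay* has an entry node, $d$ middle nodes and an exit node. The middle nodes are ordinary, and each has an arc of probability $1/2$ from the entry. They are the in-neighbors of the exit, which follows the rule of an admissible $h$. If the entry is activated and no other node of the relay is targeted, the exit becomes active with probability

$$\pi(h)=\mathrm E\big[1-e^{-h(S)}\big],$$

where $S$ is a uniformly random subset of $U$. The next lemma shows that exponentially many values of $h$ leave $\pi(h)$ uncertain by $\Omega(1/\sqrt d)$.

**Lemma 2.** *For every sufficiently large $d$, there is an admissible $h_0$ with $\pi(h_0)\ge1/3$ and the following property. For every family $\mathcal X\subseteq2^U$ with $\emptyset\in\mathcal X$ and $|\mathcal X|\le e^{d/16}$, there is an admissible $h_{\mathcal X}$ that agrees with $h_0$ on $\mathcal X$ and satisfies*

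$$\pi(h_{\mathcal X})\le\pi(h_0)-\frac1{3000\sqrt d}.$$

*Proof.* Let $s=\sqrt d$. For now, let $\mathcal X$ be a family of any size containing $\emptyset$. Let $D(S)=\min_{X\in\mathcal X}|S\triangle X|$, and define

$$y(S)=\frac{|S|-d/2}{s}+\frac{D(S)}{4d},\qquad G(S)=|S|-\frac{s}{20}\,e^{y(S)}.$$

Adding an element changes $D$ by at most 1, so it increases $y$ by an amount within $1/(4d)$ of $1/s$.

We first show that $G$ is submodular. Fix $S$ and distinct $i,j\notin S$. Write $\alpha=y(S+i)-y(S)$ and $\beta=y(S+j)-y(S)$, and define $\gamma$ by $y(S+i+j)-y(S)=\alpha+\beta+\gamma$. Only $D$ contributes to $\gamma$, so $\gamma\ge-1/(2d)$. Hence

$$\frac{e^{y(S+i+j)}-e^{y(S+i)}-e^{y(S+j)}+e^{y(S)}}{e^{y(S)+\alpha+\beta}}=(1-e^{-\alpha})(1-e^{-\beta})+e^\gamma-1\ \ge\ \frac{1-o(1)}d-\frac1{2d}.$$

For large $d$ this is positive, uniformly in $\mathcal X$ and $S$. Thus $e^y$ is supermodular, and $G$ is submodular.

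Next we truncate $G$ before it starts to decrease. Let $R=d/2+s$ and $N=d/2+2s$. On sets of size at most $N+2$, we have $y\le 2+2/s+1/4\le\ln10$. In this range, therefore,

$$|S|-s/2\le G(S)\le|S|.\tag{2}$$

Also, when $|S+i|\le N+2$, the increment

$$G(S+i)-G(S)=1-\frac s{20}\,e^{y(S+i)}(1-e^{-\alpha})$$

lies in $[0,1]$, because $0\le\alpha\le2/s$.

Define $g(S)=\min\{G(S),R\}$ for $|S|\le N+2$, and $g(S)=R$ for $|S|\ge N$. By (2), the two definitions agree where both apply. It suffices to check monotonicity and submodularity on quadruples $S,\ S+i,\ S+j,\ S+i+j$. If $|S|\ge N$, all four values equal $R$. Otherwise, all four are given by $\min\{G,R\}$, and truncation at a constant preserves the property of being monotone and submodular. So

$$h_{\mathcal X}(S)=\frac{g(S)-g(\emptyset)}d$$

is admissible. Its increments lie in $[0,1/d]$, and hence its values lie in $[0,1]$.

Let $h_0$ be the function obtained from the family $2^U$, for which $D\equiv0$. The value $g(S)$ depends only on $|S|$ and $D(S)$, and is non-increasing in $D(S)$. Since $D(\emptyset)=0$, it follows that $h_{\mathcal X}\le h_0$, with equality on $\mathcal X$. By (2), $h_0(S)\to1/2$ in probability as $d\to\infty$. Thus $\pi(h_0)\to1-e^{-1/2}>1/3$.

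Finally, suppose that $|\mathcal X|\le e^{d/16}$. By Hoeffding's inequality, $\mathrm{Prob}[D(S)\le d/4]\le|\mathcal X|e^{-d/8}=o(1)$. By the central limit theorem, the probability that $d/2\le|S|\le R$ tends to a limit above $0.47$. So with probability at least $1/3$, we have both $D(S)>d/4$ and $d/2\le|S|\le R$. For such $S$ neither function is truncated, and

$$h_0(S)-h_{\mathcal X}(S)\ \ge\ \frac{s}{20d}\,(e^{1/16}-1)\ \ge\ \frac1{320s}.$$

The derivative of $1-e^{-x}$ is at least $1/e$ on $[0,1]$. Hence $\pi(h_0)-\pi(h_{\mathcal X})\ge1/(960\,e\,s)\ge1/(3000s)$. ∎

## 4 Proof of Theorem 2

The idea is to connect relays so that the cascade is barely supercritical with $h_0$, and barely subcritical with $h_{\mathcal X}$. We describe the network for general parameters $\bar\pi\in[1/4,1]$ and $\eta\in(0,1/2]$, since we will use it again in Section 5. Let

$$M=\big\lceil12\lceil\log n\rceil/\eta^2\big\rceil,\qquad L=\big\lceil\lceil\log n\rceil/\eta\big\rceil+1.$$

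A *link* consists of a source, a sink, and $L$ layers of $M$ relays each, all using the same $h$. Its remaining arcs are as follows.

- The source has an arc of probability 1 to each entry in layer 1.
- Each exit in layer $i<L$ has an arc of probability $1/(\bar\pi M)$ to each entry in layer $i+1$.
- Each exit in layer $L$ has an arc of probability 1 to the sink.

All nodes other than relay exits are ordinary. We call the link *strong* if $\pi(h)\ge\bar\pi+2\eta$, and *weak* if $\pi(h)\le\bar\pi-2\eta$. Lemma 3 below shows that a strong link passes activation from source to sink with probability at least $1-n^{-2}$, and a weak link with probability at most $1/n$.

A *chain* has nodes $z_0,\dots,z_m$ and $m$ links, where link $j$ has source $z_{j-1}$ and sink $z_j$. Let

$$\ell=2\big(ML(d+2)+1\big)=O(d\,\eta^{-3}\log^2n).$$

For $j\ge1$, we give $z_j$ arcs of probability 1 to $\ell/2$ new leaves. *Block* $j$ consists of the relays of link $j$, the node $z_j$ and its leaves, so it has $\ell$ nodes. Block 0 is $\{z_0\}$. The chain is acyclic, and is a decreasing cascade by Lemma 1. We regard it as part of an $n$-node network, padded with isolated nodes.

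We need two estimates. For the first, call a block *occupied* if it meets the targeted set $A$. Suppose that link $j$ is weak whenever block $j-1$ is occupied and block $j$ is not. There are at most $|A|$ such links, so with probability at least $1-|A|/n$, none of their sinks is activated. In that event, induction on $j$ shows that $z_j$ is inactive for every unoccupied block $j$. Every active node then is targeted, or lies in an occupied block or the block just after one. Therefore

$$\sigma(A)\le2|A|\ell+|A|\le3|A|\ell.\tag{3}$$

For the second, take some maximal runs of consecutive strong links, with $r$ links in total. Let $B$ consist of the source of the first link of each run. When $B$ is targeted, all $r$ sinks are activated with probability at least $1-r/n^2\ge1/2$. Counting their leaves gives

$$\sigma(B)\ge r\ell/4.\tag{4}$$

We now choose the parameters. Let $d$ be the least integer that is large enough for Lemma 2 and satisfies $e^{d/16}\ge2Q+1$. Set

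$$\eta=\frac1{12000\sqrt d},\qquad\bar\pi=\pi(h_0)-2\eta,\qquad m=\lfloor(n-1)/\ell\rfloor.$$

Then $\bar\pi\ge1/4$ and $\ell=O(\log^{5/2}Q\,\log^2n)$. If $m<4k$, then $n\le4k\ell$. In this case $\rho(n,k,Q)\le1$ for small enough $c$, and there is nothing to prove. So assume that $m\ge4k$, which also gives $m\ge n/(2\ell)$ and $ML\le n$.

Let $I$ be the chain in which every relay uses $h_0$. All of its links are strong.

Consider any $Q$ queries and any $k$-set $A$. The answer to a query at a relay exit is determined by at most two values of its hazard. Identify the middle nodes of every relay with $U$, and let $\mathcal X$ consist of $\emptyset$ and all the sets on which these values are taken. Then $|\mathcal X|\le2Q+1$.

To *spoil* a link is to replace $h_0$ by $h_{\mathcal X}$ in all of its relays. By Lemma 2, this makes the link weak and changes none of the answers. Form $I'$ by spoiling link $j$ whenever block $j-1$ is occupied and block $j$ is not. By (3), $\sigma(A)\le3k\ell$ in $I'$.

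At most $k$ links are spoiled, so the strong links form at most $k+1$ runs. The $k$ longest runs (or all runs, if there are fewer) contain at least $(m-k)/2\ge m/4$ links. By (4) and monotonicity, $\sigma(A^*)\ge m\ell/16$. Hence

$$\frac{\sigma(A^*)}{\sigma(A)}\ \ge\ \frac m{48k}\ \ge\ \frac n{96k\ell}\ \ge\ \rho(n,k,Q).\qquad∎$$

**Lemma 3.** *Suppose that $ML\le n$, that the source of a link is activated, and that no other node of the link is targeted. The sink becomes active with probability at least $1-n^{-2}$ if the link is strong, and at most $1/n$ if it is weak.*

*Proof.* Write $\pi=\pi(h)$, and let $Z_i$ be the number of exits activated in layer $i$. The sink is activated exactly when $Z_L>0$. The variable $Z_1$ is binomial with mean $M\pi$. Given $Z_i=z$, the variable $Z_{i+1}$ is binomial with mean

$$\mu(z)=M\pi\Big(1-\big(1-\tfrac1{\bar\pi M}\big)^z\Big).$$

In a weak link, $\mu(z)\le(\pi/\bar\pi)z\le(1-2\eta)z$ for all integers $z\ge0$. So $\mathrm E[Z_L]\le Me^{-2\eta(L-1)}\le1/n$, and Markov's inequality gives the claim.

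In a strong link, let $z^*=\eta M/4$. We use $1-e^{-x}\ge x(1-x/2)$ and $\bar\pi\ge1/4$. For real $z\in[0,z^*]$, they give

$$\mu(z)\ \ge\ \frac\pi{\bar\pi}\,z\Big(1-\frac z{2\bar\pi M}\Big)\ \ge\ (1+2\eta)(1-\eta/2)\,z.$$

A binomial variable $Z$ with mean $\mu$ satisfies

$$\mathrm E[e^{-\eta Z}]\le e^{-(1-e^{-\eta})\mu}\le e^{-\eta(1-\eta/2)\mu}.$$

Now $(1+2\eta)(1-\eta/2)^2\ge1$, the function $\mu(\cdot)$ is increasing, and $e^{-\eta z^*}\le n^{-3}$. Therefore

$$\mathrm E\big[e^{-\eta Z_{i+1}}\mid Z_i\big]\ \le\ e^{-\eta\min\{Z_i,z^*\}}\ \le\ e^{-\eta Z_i}+n^{-3}.$$

Since $M\pi\ge\mu(z^*)$, we also have $\mathrm E[e^{-\eta Z_1}]\le n^{-3}$. By induction, $\mathrm{Prob}[Z_L=0]\le\mathrm E[e^{-\eta Z_L}]\le Ln^{-3}\le n^{-2}$. ∎

*Proof of Corollary 1.* For the first part, there are only finitely many transcripts consisting of at most $Q$ queries and an output. If one of them has positive probability on $I$, it has the same probability on the instance $I'$ of Theorem 2, where its output loses a factor $\rho(n,k,Q)$.

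For the other parts, we take $k=1$ and may again assume $m\ge4$. For the second part, run the algorithm on $I$ with the node $z_0$. By (4), this node has influence at least $m\ell/4$. Spoiling link 1 changes no answer, and reduces the influence to at most $3\ell$.

For the third part, build $I$ for $2^bQ$ queries, and form $\mathcal X$ from the queries of all $2^b$ executions on $I$. If at least half of the executions select an isolated node or a node in blocks $0,\dots,\lfloor m/2\rfloor$, spoil links $1,\dots,\lfloor m/2\rfloor+1$. Otherwise, spoil links $\lfloor m/2\rfloor+1,\dots,m$. No execution changes, and by (3), at least half of them select a node of influence at most $3\ell$. A run of at least $m/4$ strong links remains, so these executions lose a factor $m/48$. ∎

*Remark.* Very little dependence on history is needed. For $\kappa\in(0,1]$, replace each hazard $h(S)$ of Lemma 2 by $(1-\kappa)|S|/d+\kappa h(S)$. Its increments lie in $[(1-\kappa)/d,\,1/d]$, so $p_v(u,S)\ge(1-\kappa)\,p_v(u,\emptyset)$ throughout the network. The proof of Lemma 2 goes through with the gap multiplied by $\kappa$. Theorem 1 thus holds for these instances with $\rho$ multiplied by $\kappa^3$.

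## 5 Explicitly Described Instances

One might hope that an algorithm can do better when it sees how the probabilities are computed. Call an instance *explicit* if each $p_v(u,S)$ is a rational number produced by a given Boolean circuit on input $(u,S)$. The algorithm is promised that these circuits describe a decreasing cascade.

Write prP and prBPP for the classes of promise problems solvable in deterministic and in bounded-error randomized polynomial time. Their equality would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [18].

**Theorem 3.** *For explicit decreasing cascades, the following are equivalent.*

1. *$\mathrm{prP}=\mathrm{prBPP}$.*
2. *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a $(1-1/e-\varepsilon)$-approximation for all $k$.*
3. *For some fixed $\beta\in(0,1)$, a deterministic polynomial-time algorithm for $k=1$ is within a factor $n^{1-\beta}$ of optimal for all sufficiently large $n$.*

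*Proof.* Assume the first statement, and let $\delta=\varepsilon/2$. By simulation, distinguishing $\sigma(A)\ge j\delta$ from $\sigma(A)\le(j-1)\delta$ is in prBPP, and hence in prP. Run the deterministic test for $j=0,\dots,\lceil n/\delta\rceil$, and take the largest $j$ that it accepts. Then $j\delta$ is within $\delta$ of $\sigma(A)$, and (1) gives the second statement. The second statement clearly implies the third.

Assume the third statement. The following standard problem is complete for prBPP: given a circuit on $d$ inputs, decide whether it accepts at least $99\%$ or at most $1\%$ of them. By adding unused inputs, we may assume that $d$ is large. Take the circuit and its negation, and modify both to reject the all-zero input. One of the two now accepts at least $90\%$ of its inputs, and the other at most $1\%$. We must decide which is which.

For either circuit $C$, viewed as a function on subsets of $U$, let

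$$w=\frac1{2d^2},\qquad H_0(S)=1+\frac{2|S|}d,\qquad H(S)=H_0(S)+w\,C(S).$$

We claim that $\ln H$ is admissible. We have $H(\emptyset)=1$, and $H$ is monotone because $w\le2/d$. For distinct $i,j\notin S$, put $x=H_0(S+i)\le3$. Then

$$H(S)\,H(S+i+j)\le(x+w)^2-\frac4{d^2}\le x^2+7w-\frac4{d^2}\le H(S+i)\,H(S+j),$$

which proves submodularity. The success probabilities $1-H(S)/H(S+u)$ are rational, and have circuits of polynomial size.

Let $\pi_0=\mathrm E[1-1/H_0(S)]$. This is a sum of $d+1$ rational terms, so it can be computed in polynomial time. It lies in $[1/4,2/3]$, because $H_0\le3$ always and $H_0\ge2$ with probability at least $1/2$. Moreover,

$$\pi(\ln H)-\pi_0=\mathrm E\left[\frac{w\,C(S)}{H_0(S)(H_0(S)+w)}\right],$$

and the denominator lies in $[1,10]$. The difference is thus at least $0.09w$ for one circuit, and at most $0.01w$ for the other. With $\bar\pi=\pi_0+0.05w$ and $\eta=0.02w$, the first circuit gives strong links and the second gives weak links.

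Let $n=d^{\lceil8/\beta\rceil}$, so that $\ell=O(d^7\log^2n)=o(n^\beta)$. Build two disjoint chains of $\lfloor(n-2)/(2\ell)\rfloor$ links, one from each circuit, and pad with isolated nodes. By (4), the first node of the strong chain has influence $\Omega(n)$. By (3), every node outside the strong chain has influence $o(n^\beta)$. For large $d$, the algorithm must therefore select a node of the strong chain, which tells us which circuit is which. ∎

## 6 Triggering Models

An order-independent instance is a *triggering instance* [1] if each node $v$ has a random set $T_v$ of in-neighbors with $f_v(S)=\mathrm{Prob}[T_v\cap S\ne\emptyset]$ for all $S$. The cascade then corresponds to reachability in a random graph, and $\sigma$ is monotone and submodular [1]. Independent cascades and linear thresholds are of this kind.

A five-node example in [2, Section 5] shows that a decreasing cascade need not correspond to any random graph. Our lower bound depends on this difference. Triggering instances can also have exponentially large tables, but they have no analogue of Theorem 1.

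**Theorem 4.** *Given a triggering instance, a set $A$ and $\varepsilon\in(0,1)$, a deterministic algorithm with unrestricted computation can estimate $\sigma(A)$ to within $\varepsilon$ using $\mathrm{poly}(n,1/\varepsilon)$ queries. By (1), $\mathrm{poly}(n,1/\varepsilon)$ deterministic queries thus suffice for a $(1-1/e-\varepsilon)$-approximation.*

*Proof.* We combine the halving algorithm [19] with Angluin's method of testing a hypothesis on a sample [20]. Let $\alpha=\varepsilon/(4n^3)$ and $q=\lceil n/\alpha^2\rceil$. Let $\mathcal H$ consist of all functions

$$S\mapsto\tfrac1q\,\big|\{i:T_i\cap S\neq\emptyset\}\big|,\qquad T_1,\dots,T_q\subseteq V,$$

so that $|\mathcal H|\le2^{nq}$. If the $T_i$ are independent copies of $T_v$, this function differs from $f_v$ by more than $\alpha$ somewhere with probability at most $2^n\cdot2e^{-2q\alpha^2}<1$. So some $g_v\in\mathcal H$ is within $\alpha$ of $f_v$ everywhere.

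The algorithm maintains the set $\mathcal H_v$ of members of $\mathcal H$ that are within $\alpha$ of all answers received at $v$. This set always contains $g_v$. In each phase, let $\tilde f_v(S)$ be the $\lceil|\mathcal H_v|/2\rceil$-th smallest of the values $g(S)$, for $g\in\mathcal H_v$. The functions $\tilde f_v$ are monotone, and define a threshold process from $A$ that is completely known to the algorithm.

For $v\notin A$, let $S_{v,t}$ be the set active at time $t$ in this process when $v$ is prevented from becoming active. Let $\mathcal D_v$ be the distribution of $S_{v,t}$ for uniform $t\in\{1,\dots,n\}$. Call $g\in\mathcal H_v$ *far* if $|g(S)-\tilde f_v(S)|>2\alpha$ with probability more than $\alpha$ under $\mathcal D_v$.

There is a list of $\lceil nq/\alpha\rceil$ sets that contains, for every far $g$, a set with $|g(S)-\tilde f_v(S)|>2\alpha$. Indeed, a list drawn from $\mathcal D_v$ fails with probability at most $2^{nq}e^{-nq}<1$. For each $v\notin A$, the algorithm finds such a list by exhaustive search and queries $f_v$ on it.

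If some answer differs from $\tilde f_v$ by more than $\alpha$, then at least half of $\mathcal H_v$ is eliminated, and a new phase begins. This happens at most $n^2q$ times, so the total number of queries is polynomial. Otherwise, the algorithm outputs the influence of $A$ under the functions $\tilde f_v$. In this case, $g_v$ is within $2\alpha$ of $\tilde f_v$ on the list, so it is not far. Consequently,

$$\mathrm E_{S\sim\mathcal D_v}\big|f_v(S)-\tilde f_v(S)\big|\le4\alpha.$$

Run the true and the approximate process with the same thresholds. Both are constant from time $n$ on. Suppose that they first differ at time $t+1$, at a node $v$. Then their common active set at time $t$ is $S_{v,t}$, and $\theta_v$ lies between $f_v(S_{v,t})$ and $\tilde f_v(S_{v,t})$. Since $\theta_v$ is independent of $S_{v,t}$, a union bound over $v$ and $t$ shows that the processes differ with probability at most $4\alpha n^2$. Their expected final sizes thus differ by at most $4\alpha n^3=\varepsilon$. ∎

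## 7 Conclusions

We have shown that with polynomially many queries, the best deterministic guarantee for influence maximization in decreasing cascades is $n/k$, up to a polylogarithmic factor. The randomized guarantee of [2] is a constant. For instances described by circuits, removing the randomness is equivalent to derandomizing all of promise-BPP.

We have not determined the exact cost of a constant-factor guarantee. For $k=1$, the number of deterministic queries lies between $\exp(n^{2/5-o(1)})$ and the trivial $n2^n$. A larger gap in Lemma 2 or a smaller link in Lemma 3 would raise the lower bound.

A second question concerns running time. Theorem 4 counts only queries, and the instances of Theorem 3 use rules that depend on history. Neither result decides whether independent cascades admit a deterministic polynomial-time $(1-1/e-\varepsilon)$-approximation.
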